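# Stackelberg-Pareto Synthesis with Discounted and Limit Objectives: $\Sigma^1_3$-Completeness and Independence from ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg-Pareto game on a finite graph, Player 0 commits to a strategy and Player 1, who has several objectives, answers with a Pareto-optimal play. The synthesis problem asks for a strategy that wins against every such answer. It is NEXPTIME-complete for parity objectives and for quantitative reachability. We prove that it is $\Sigma^1_3$-complete when Player 1 has both discounted sums and an objective decided in the limit. Four discounted sums and one Büchi objective suffice for every rational discount factor. Two discounted sums and one LimSup objective suffice if the factor is not a unit fraction. We deduce that some finite game with three objectives for Player 1 has a solution if and only if there is a non-constructible real, so that forcing can change the answer. This is impossible with two objectives, where the problem is in $\Sigma^1_2$. With discounted sums only, the problem is $\Sigma^1_2$-complete. It is decidable for one discounted sum with a unit-fraction factor when all other objectives are $\omega$-regular. Finally, non-cooperative rational synthesis with $\omega$-automatic preferences, known to be $\Sigma^1_1$-hard, is $\Sigma^1_3$-complete.

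## 1 Introduction

Reactive synthesis is classically modelled as a zero-sum game on a finite graph between a system and a hostile environment. Real environments pursue goals of their own, and a system may succeed by exploiting this. Bruyère, Fievet, Raskin and Tamines [5, 8] proposed a model in which the system (Player 0) commits to a strategy, and the environment (Player 1) selects a play that is Pareto-optimal for its several objectives. The *Stackelberg-Pareto Synthesis problem* (SPS problem) asks for a strategy that wins all these plays. They place it in NEXPTIME for the classical $\omega$-regular objectives, and leave quantitative objectives to future work.

Their algorithms rest on *witnesses*: finitely many plays that give Player 1 something better than any play lost by Player 0. With real-valued payoffs, uncountably many witnesses may be needed. We show that this changes the nature of the problem. For a finite two-player game with perfect information and classical objectives, the existence of a solution can depend on the model of set theory.

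**Contributions.** First, we prove that the SPS problem is $\Sigma^1_3$-complete when Player 1 has four discounted sums and one Büchi or mean-payoff objective. With four discounted sums alone, it is $\Sigma^1_2$-complete. Both results hold for every rational discount factor (Theorems 3.1 and 4.1).

Second, we find the exact number of objectives at which the third level is reached. Three suffice when the discount factor is not a unit fraction (Theorem 5.1). With two objectives, countably many witnesses are enough and the problem is in $\Sigma^1_2$. We also locate the decidability border for unit fractions in the presence of $\omega$-regular objectives: it lies between one and two discounted sums (Theorems 3.4 and 5.1).

Third, we obtain a game that has no solution in Gödel's constructible universe, but has one after a Cohen real is added (Theorem 6.1). This differs from the unprovability that accompanies any undecidable problem, because the two models agree on all arithmetical statements. The phenomenon does not occur when the same objectives belong to separate followers who play a Nash equilibrium (Proposition 3.3).

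Finally, we determine the exact complexity of non-cooperative rational synthesis with $\omega$-automatic preferences (Theorem 6.2).

**Table 1.** Complexity of the SPS problem. The first line assumes that Player 0 has an $\omega$-regular objective.

| Objectives of Player 1 | Discount factor | Complexity |
|---|---|---|
| One discounted sum, the others $\omega$-regular or LimSup | unit fraction | decidable |
| Any two objectives | any | in $\Sigma^1_2$ |
| Two discounted sums, one Büchi | any | $\Sigma^1_2$-hard |
| Four or more discounted sums, nothing else | any | $\Sigma^1_2$-complete |
| Four discounted sums, one Büchi or mean-payoff | any | $\Sigma^1_3$-complete |
| Two discounted sums, one LimSup | not a unit fraction | $\Sigma^1_3$-complete |

**Related Work.** The SPS problem is NEXPTIME-complete for quantitative reachability [4]. Stackelberg games in which the follower has a single mean-payoff or discounted-sum objective are studied in [10]. Rational synthesis against Nash equilibria originates in [13, 16], and its complexity for $\omega$-regular objectives is analysed in [9]. The closest earlier result is due to Bruyère, Filiot, Grandmont and Raskin [6]. They prove that the non-cooperative problem is $\Sigma^1_1$-hard for the $\omega$-automatic preferences of [7].

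Finkel [11, 12] obtained set-theoretic independence results for one-counter automata on infinite words, and for games whose winning sets they recognise. Our arenas have no counter.

Two classical ideas enter our reductions. Section 4 checks a computation by comparing two independent copies of it, as in [18, 19]. There the independence comes from imperfect information, and here it comes from Pareto-optimality. Section 5 runs a machine on exponentially growing rows, as Robinson did in the hyperbolic plane [20]. Our rows come from numeration in a rational base [1], and are arranged like those of the Baumslag-Solitar tilings of [2].

**Structure.** Section 2 defines the problem, and Section 3 gives the upper bounds. Section 4 proves hardness for every discount factor, and Section 5 proves hardness with three objectives. Section 6 derives the consequences, and Section 7 concludes.

## 2 Preliminaries and Quantitative Stackelberg-Pareto Synthesis

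This section defines the games and the problem, and collects the tools shared by our reductions.

### 2.1 Preliminaries

**Arenas and Strategies.** An *arena* $G=(V,V_0,V_1,E,v_0)$ is a finite directed graph without dead ends, with an initial vertex $v_0$, whose vertices are split between the two players. A *play* is an infinite path from $v_0$, and a *history* is a finite one. A *strategy* $\sigma_0$ of Player 0 assigns a successor to each history ending in $V_0$. Its memory is unrestricted. A play is *consistent* with $\sigma_0$ if it follows these choices.

**Objectives.** Fix a rational *discount factor* $\lambda\in(0,1)$. It is a *unit fraction* if $1/\lambda$ is an integer. Given rational weights on the edges, let $w_0,w_1,\dots$ be the weights along a play. The *discounted sum*, *LimSup* and *mean-payoff* objectives give this play the respective values

$$\sum_{k\ge0}\lambda^kw_k,\qquad \limsup_k w_k,\qquad \liminf_n\frac1n\sum_{k<n}w_k .$$

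An $\omega$-regular objective gives value 1 to the plays that satisfy it and 0 to the others. A Büchi objective is thus a LimSup objective with weights in $\{0,1\}$. We refer to [14] for automata and monadic second-order logic (MSO).

### 2.2 Stackelberg-Pareto Synthesis Problem

**Definition 2.1.** An *SP game* consists of an arena, a set $\Omega_0$ of plays, and objectives $f_1,\dots,f_t$ of the above kinds for Player 1. All discounted sums use the same factor. The set $\Omega_0$ is either $\omega$-regular or of the form $\{\rho\mid f_0(\rho)\ge c\}$, for such an objective $f_0$ and a rational $c$.

A play is *won* if it is in $\Omega_0$, and *lost* otherwise. Its *payoff* is $\mathsf{pay}(\rho)=(f_1(\rho),\dots,f_t(\rho))$. A play $\rho'$ *dominates* $\rho$ if $\mathsf{pay}(\rho')\ge\mathsf{pay}(\rho)$ componentwise and the two payoffs differ. Given $\sigma_0$, a consistent play is *Pareto-optimal* if no consistent play dominates it.

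**Definition 2.2.** A strategy $\sigma_0$ is a *solution* if all its Pareto-optimal plays are won. The *SPS problem* asks whether a given SP game has a solution.

Equivalently, every lost consistent play must be dominated by a consistent play. Call a solution *proper* if the payoff of every consistent play is at most that of some Pareto-optimal play. Our lower bounds also hold for proper solutions, so they do not rely on a lack of optimal answers.

If all $f_i$ are discounted sums, every solution is proper. Indeed, the consistent plays form a compact set on which $\mathsf{pay}$ is continuous, so one can maximise $\sum_if_i$ among the plays above a given payoff.

**Example 2.3.** Let $\lambda=1/3$. Player 1 chooses a bit $c$ and then bits $x_1,x_2,\dots$. The payoff is $(a,-a,c)$ with $a=\sum_i x_i3^{-i}$, and the play is won if $c=1$. Different sequences $x$ give incomparable payoffs, so each lost play is dominated by exactly one play. The only strategy of Player 0 is a solution, and it needs a continuum of witnesses. ∎

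### 2.3 Tools for the Reductions

**Analytical Hierarchy.** A set is $\Sigma^1_n$ if it is defined by $n$ alternating quantifiers over $2^\omega$, starting with $\exists$, followed by an arithmetical formula. Complements of such sets are $\Pi^1_n$. The hierarchy is strict, and hardness refers to computable many-one reductions. Plays, strategies, reals and countable sequences of these are coded in $2^\omega$.

We use Kleene's normal form [21, Chapter 16] in the following shape. An oracle machine $M$ runs forever and *beeps* at some of its steps. During its first $n$ steps it reads only the first $n$ bits of each oracle.

**Proposition 2.4.** *From a $\Pi^1_2$ (resp. $\Pi^1_1$) definition of $P\subseteq2^\omega$, one can compute a machine $M$ satisfying (1) (resp. (2)):*

$$r\in P\iff\forall x\,\exists y:\ M^{r,x,y}\text{ beeps infinitely often},\tag{1}$$

$$r\in P\iff\forall x:\ M^{r,x}\text{ beeps finitely often}.\tag{2}$$

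*Moreover, if $r\notin P$, then uncountably many $x$ violate the condition.*

*Proof.* Every $\Sigma^1_1$ set is effectively the projection, along $2^\omega$, of a set defined by $\forall m\exists k\,R(m,k)$, where $R$ is decidable from the oracles. The machine searches for such a $k$ for $m=1,2,\dots$ in turn, and beeps at each success. For the last claim, let it use only the odd-position bits of $x$. ∎

**Definition 2.5.** An SP game *represents* $P\subseteq2^\omega$ if every $r\in P$ computes a proper solution, and every solution computes some $r\in P$.

Such a game has a solution if and only if $P\neq\emptyset$. Hence, if all $\Pi^1_n$ sets are effectively represented in a class of games, then the SPS problem is $\Sigma^1_{n+1}$-hard for this class.

**Rounds.** In our games, Player 1 uses the first edge to enter one of several disjoint sub-arenas. Each sub-arena is a finite-state protocol played in rounds $1,2,\dots$. In a round, Player 1 moves and then Player 0 moves. Every round is padded to exactly $d\ge3$ edges. Put $\mu=\lambda^d$, and for a finite or infinite sequence $\alpha$ of numbers put

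$$\langle\alpha\rangle=\sum_{i\ge1}\alpha_i\mu^i .$$

If the first edge has weight $c$, the last edge of round $i$ has weight $\alpha_i$, and the other edges have weight 0, then the discounted sum is $c+\langle\alpha\rangle$.

## 3 Membership and Decidability

This section gives the general upper bound, and then the cases in which it can be lowered.

**Theorem 3.1.** *The SPS problem is in $\Sigma^1_3$. It is in $\Sigma^1_2$ for games with $t\le2$, and for games in which $f_1,\dots,f_t$ are all discounted sums.*

### 3.1 Countably Many Witnesses

**Lemma 3.2.** *Let $t\le2$ and let $\sigma_0$ be a strategy. There is a countable set $W$ of consistent plays such that every play dominated by a consistent play is dominated by a play of $W$.*

*Proof.* We may assume $t=2$, by adding a constant objective. For each rational $c$ and each ordering $(i,j)$ of $\{1,2\}$, consider the consistent plays with $f_i>c$. Every set of reals has a countable cofinal subset. We can therefore choose countably many of these plays whose $f_j$-values are cofinal among the $f_j$-values of all of them. Let $W$ collect the chosen plays.

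Suppose that a consistent play $\rho'$ dominates $\rho$. Choose $i$ and a rational $c$ with $f_i(\rho)<c<f_i(\rho')$. Some $\rho''\in W$ satisfies $f_i(\rho'')>c$ and $f_j(\rho'')\ge f_j(\rho')\ge f_j(\rho)$, and so dominates $\rho$. ∎

*Proof of Theorem 3.1.* Consistency, winning and domination are arithmetical, uniformly in the game. The problem asks whether there is $\sigma_0$ such that for every lost consistent $\rho$ there is a consistent $\rho'$ dominating it. This is a $\Sigma^1_3$ statement.

If $t\le2$, Lemma 3.2 lets us guess $W$ together with $\sigma_0$. The quantifier on $\rho'$ then becomes a quantifier on integers.

Suppose that all $f_i$ are discounted sums. Given $\sigma_0$, $\rho$ and $k\geq 1$, consider the consistent plays $\rho'$ with

$$\mathsf{pay}(\rho')\ge\mathsf{pay}(\rho)\quad\text{and}\quad\sum_i\bigl(f_i(\rho')-f_i(\rho)\bigr)\ge1/k.$$

They form a closed set, effectively in $(\sigma_0,\rho,k)$. By König's lemma, its non-emptiness is arithmetical. The quantifier on $\rho'$ can thus be replaced by a quantifier on $k$. ∎

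### 3.2 Nash Equilibria

Suppose instead that the vertices are split among Players $0,\dots,t$, and that each follower $i\ge1$ maximises the single objective $f_i$. A *$\sigma_0$-fixed Nash equilibrium* is a strategy profile extending $\sigma_0$ in which no follower has a profitable deviation. *Non-cooperative rational synthesis* asks for a $\sigma_0$ such that all these equilibria have their outcome in $\Omega_0$.

**Proposition 3.3.** *For the objectives of Section 2, non-cooperative rational synthesis is in $\Sigma^1_2$.*

*Proof.* Fix $\sigma_0$, and let $h$ be a consistent history ending in a vertex of follower $i$. Let $K_h$ be the set of reals $a$ such that $i$ can ensure $f_i>a$ from $h$, against $\sigma_0$ and arbitrary moves of the other followers. This set is downward closed.

We use the usual characterisation by punishment: a consistent play $\rho$ is an equilibrium outcome if and only if $f_i(\rho)\notin K_h$ for all its prefixes $h$ of this kind. If the condition fails, then $i$ has a profitable deviation. If it holds, Borel determinacy [17] gives the other followers a joint strategy from $h$ that ensures $f_i\le f_i(\rho)$. They switch to it if the first deviation from $\rho$ occurs at $h$.

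Each $K_h$ has a countable cofinal subset. So $\sigma_0$ is a solution if and only if there is a countable family of triples $(h,a,\tau)$ such that:

- each strategy $\tau$ shows that $a\in K_h$;
- every lost consistent play $\rho$ has a prefix $h$ with a triple $(h,a,\tau)$ such that $f_i(\rho)\le a$, where $i$ moves at $h$.

Both conditions are $\Pi^1_1$. ∎

### 3.3 Decidability for a Single Discounted Sum

**Theorem 3.4.** *The SPS problem is decidable for games in which $\lambda$ is a unit fraction, $\Omega_0$ is $\omega$-regular, $f_1$ is a discounted sum, and $f_2,\dots,f_t$ are $\omega$-regular or LimSup objectives.*

*Proof.* Call $(f_2(\rho),\dots,f_t(\rho))$ the *type* of $\rho$. There are finitely many types, and each is an $\omega$-regular property. We claim that $\sigma_0$ is a solution if and only if there are sets of types $B'\subseteq B$ and reals $(s_\beta)_{\beta\in B}$ such that:

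1. for each $\beta\in B$, there is a consistent play with $f_1\ge s_\beta$ each of whose prefixes extends to a consistent play of type $\beta$;
2. for each $\beta\in B'$, some consistent play of type $\beta$ has $f_1\ge s_\beta$;
3. each lost consistent play, say of type $\gamma$, has $f_1<s_\beta$ for some $\beta\ge\gamma$ in $B$, or has $f_1\le s_\beta$ for some $\beta>\gamma$ in $B'$.

These conditions are sufficient because $f_1$ is continuous. For necessity, let $B$ be the set of types of consistent plays. Let $s_\beta$ be the supremum of $f_1$ over the consistent plays of type $\beta$, and put $\beta$ in $B'$ when it is attained. Condition 1 then follows by compactness, which also shows that $s_\beta$ is the discounted sum of a play. We may thus describe the reals $s_\beta$ by one infinite word $\pi$ whose letters are tuples of edge weights.

Comparing two discounted sums is $\omega$-regular when $1/\lambda$ is an integer [3]. Label each node of depth $k$ in the unfolding of $G$ by its last vertex and by the $k$-th letter of $\pi$. For fixed $B$ and $B'$, the existence of a $\sigma_0$ satisfying 1–3 is an MSO property of this tree. It is therefore recognised by a parity tree automaton, say with state set $Q$.

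The subtree at a node depends only on its depth and its last vertex. The acceptance game is thus the unfolding of the acceptance game of an alternating parity word automaton, with state set $Q\times V$, that reads $\pi$. It remains to test this automaton for emptiness, for each choice of $B$ and $B'$. ∎

## 4 Hardness for Every Discount Factor

Together with Theorem 3.1, the following theorem gives $\Sigma^1_3$-completeness with five objectives, and $\Sigma^1_2$-completeness for discounted sums.

**Theorem 4.1.** *Let $\lambda\in(0,1)$ be rational.*

1. *Every $\Pi^1_2$ set is effectively represented by an SP game in which Player 1 has four discounted sums and one Büchi objective. The Büchi objective can be replaced by a mean-payoff objective.*
2. *Every $\Pi^1_1$ set is effectively represented by an SP game in which Player 1 has four discounted sums.*

*In these games $\Omega_0$ depends only on the first edge. It can be written as a reachability, safety, Büchi or discounted-sum threshold objective.*

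Player 0 will publish two tables of answers through plays that he wins. He is then questioned on both tables at once. If he departs from either table, he creates a lost Pareto-optimal play.

### 4.1 Tables

Let $M$ be given by Proposition 2.4. Let $\Delta=\{0,1\}^2$ in case (1), where a letter is a pair $(x_i,y_i)$, and let $\Delta=\{0,1\}$ in case (2). We take a deterministic linear-bounded machine $D$ with inputs in $\Delta^n$ and a read-only track holding $r_1\dots r_n$. It always halts, and it accepts if and only if $M$ beeps at step $n$ on these oracle prefixes.

Configurations of $D$ are words in $\Gamma^n\setminus\Delta^n$, for a finite alphabet $\Gamma\supseteq\Delta$. Write $u\to_r v$ if $u$ is an input and $v$ is its initial configuration, or if $u$ is a non-halting configuration and $v$ is its successor.

A *transcript* is a word of letters $(u_i,r_i,b_i)\in\Gamma\times\{0,1\}^2$. A pair of transcripts $(u,r,b)$ and $(v,r',b')$ of the same length $n\ge1$ is *faulty* if one of the following holds:

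- $r\ne r'$;
- $b_n\ne b'_n$, and either $u=v$ or $u\to_r v$;
- $u$ is accepting and $b_n=0$, or $u$ is rejecting and $b_n=1$.

A step of $D$ is local. Hence a finite automaton that reads both transcripts in parallel recognises the faulty pairs.

A *table* is a map $T:\Gamma^+\to\{0,1\}^2$. For a finite or infinite word $u$, let $T[u]$ be the transcript whose $i$-th letter is $(u_i,T(u_1\dots u_i))$. Tables $T,T'$ are *coherent* if no pair $(T[u],T'[v])$ is faulty. A table $T$ is *correct for* $r\in2^\omega$ if $T(u)=(r_n,b)$ for all $n$ and all $u\in\Delta^n$, where $b=1$ exactly when $D$ accepts $u$ with track $r_1\dots r_n$.

**Lemma 4.2.** *Every $r$ computes a table that is correct for $r$ and coherent with itself. Conversely, if $T$ and $T'$ are coherent, then $T$ is correct for some $r$.*

*Proof.* For $u\in\Gamma^n$, put $T(u)=(r_n,b)$, where $b=1$ if iterating $\to_r$ from $u$ reaches an accepting configuration. This can be decided because $\Gamma^n$ is finite. No pair is faulty, since $\to_r$ is a partial function that is undefined on halting configurations.

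Conversely, let $T$ and $T'$ be coherent. The first bits of $T(u)$ and $T'(v)$ agree whenever $|u|=|v|$. They therefore depend only on the length, and define a sequence $r$. Let $b(u)$ and $b'(u)$ be the second bits. We have $b=b'$, and $u\to_rv$ implies $b(u)=b'(v)=b(v)$. So $b$ is constant along each run of $D$, and it has the right value on the last configuration. ∎

### 4.2 $\Sigma^1_3$-Hardness with Five Objectives

Identify the alphabet $(\Gamma\times\{0,1\}^2)\cup\{\top,\bot\}$ with $\{0,\dots,m-1\}$, and choose $d$ so that $\mu\le1/(m+1)$. Then $(m-1)\mu/(1-\mu)<1$. So $\alpha\mapsto\langle\alpha\rangle$ is injective on infinite words and takes values in $[0,1)$. Distinct words give incomparable pairs $(\langle\alpha\rangle,-\langle\alpha\rangle)$.

**Sub-Arenas $G_1$ and $G_2$.** In each round of $G_1$, Player 1 picks $u_i\in\Gamma$ and Player 0 answers $(r_i,b_i)$. This produces the letter $\alpha_i=(u_i,r_i,b_i)$. Player 1 may instead *stop*, and $\alpha$ then continues with $\top^\omega$. We put $\xi_i=x_i$ if round $i$ has a letter $u_i=(x_i,y_i)\in\Delta$, and $\xi_i=2$ otherwise. Sub-arena $G_2$ has the same moves, and its word is called $\beta$. A strategy of Player 0 defines a table $T$ in $G_1$ and a table $T'$ in $G_2$.

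**Sub-Arena $G_3$.** In each round Player 1 picks two letters of $\Gamma$, and Player 0 answers each of them. This extends two transcripts $\alpha$ and $\beta$. Player 1 may stop and choose their tails to be $(\top^\omega,\bot^\omega)$ or $(\bot^\omega,\top^\omega)$. If the current pair is faulty, he may also choose $(\bot^\omega,\bot^\omega)$.

**Sub-Arena $G_4$.** Player 1 alone picks $x\in2^\omega$.

**Objectives.** The plays in $G_1$ and $G_2$ are won, and the others are lost. The payoffs are as follows, where $f_5$ is the Büchi objective.

| | $f_1$ | $f_2$ | $f_3$ | $f_4$ | $f_5$ |
|---|---|---|---|---|---|
| $G_1$ | $\langle\alpha\rangle$ | $-\langle\alpha\rangle$ | $2+\langle\xi\rangle$ | $2-\langle\xi\rangle$ | 1 iff infinitely many $b_i$ equal 1 |
| $G_2$ | $2$ | $2$ | $\langle\beta\rangle$ | $-\langle\beta\rangle$ | $0$ |
| $G_3$ | $\langle\alpha\rangle$ | $-\langle\alpha\rangle$ | $\langle\beta\rangle$ | $-\langle\beta\rangle$ | $0$ |
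| $G_4$ | $-2$ | $-2$ | $2+\langle x\rangle$ | $2-\langle x\rangle$ | $1$ |

**Lemma 4.3.** *A play $\rho'$ dominates a play $\rho$ in exactly the following cases:*

- *$\rho$ is in $G_3$, $\rho'$ is in $G_1$, and they have the same word $\alpha$;*
- *$\rho$ is in $G_3$, $\rho'$ is in $G_2$, and they have the same word $\beta$;*
- *$\rho$ is in $G_4$, and $\rho'$ is in $G_1$ with $\xi=x$ and $f_5(\rho')=1$.*

*Proof.* Two payoffs from the same sub-arena are equal or incomparable. For $G_1$, this holds because $\alpha$ determines the whole payoff. For the pairs $(G_1,G_2)$, $(G_2,G_4)$ and $(G_3,G_4)$, the objectives $f_1$ and $f_3$ are strictly ordered in opposite ways.

In each of the three remaining pairs, two discounted sums are strictly larger on the won side. The other two are comparable only if the encoded words are equal. Comparing $f_5$ gives the statement. ∎

**Lemma 4.4.** *Let $\sigma_0$ define the tables $T$ and $T'$. The following are equivalent:*

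1. *every consistent play in $G_3$ is dominated by a won consistent play;*
2. *in $G_3$, the strategy answers the first letters according to $T$ and the second letters according to $T'$, and $T,T'$ are coherent.*

*Proof.* Assume 1, and stop after some round of $G_3$ with tails $(\top^\omega,\bot^\omega)$. No word of $G_2$ contains $\bot$, so this play is dominated in $G_1$. Its word $\alpha$ is therefore $T[u]\top^\omega$, where $u$ lists the first letters. The symmetric choice of tails shows that the other answers follow $T'$. A faulty pair $(T[u],T'[v])$ would now be reached in $G_3$, and the tails $(\bot^\omega,\bot^\omega)$ would give a play that no won play dominates.

Assume 2. Then the tails $(\bot^\omega,\bot^\omega)$ are never available. Every consistent play in $G_3$ thus shares $\alpha$ with a consistent play in $G_1$, or shares $\beta$ with one in $G_2$. ∎

*Proof of Theorem 4.1(1).* Suppose that $T$ is correct for $r$. The consistent plays in $G_1$ with $\xi=x$ are those in which Player 1 plays $(x,y)$ forever, for some $y$. Such a play has $f_5=1$ if and only if $M^{r,x,y}$ beeps infinitely often. By Lemma 4.3 and (1), all plays in $G_4$ are dominated by consistent plays if and only if $r\in P$.

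Let $\sigma_0$ be a solution. By Lemmas 4.2–4.4, its table $T$ is correct for some $r$. Hence $r\in P$, and $\sigma_0$ computes $r$.

Conversely, let $r\in P$, and let Player 0 answer everywhere with the table of Lemma 4.2. Every lost consistent play is then dominated by a won consistent play. Won plays are never dominated, so this solution is proper.

For the mean-payoff version, give weight $d\cdot b_i$ to the last edge of round $i$ in $G_1$, weight 1 to the edges of $G_4$, and weight 0 to all other edges. In $G_1$, the value $f_5\le1$ is then the lower density of the rounds with $b_i=1$. Let $D$ accept at length $n$ if and only if $2^k$ does not divide $n$, where $k$ is the number of beeps in the first $n$ steps. The density of acceptance is 1 if $M$ beeps infinitely often, and it is $1-2^{-k}$ if $M$ beeps exactly $k$ times. The rest of the proof is unchanged. ∎

### 4.3 $\Sigma^1_2$-Hardness for Discounted Sums

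All payoffs are now continuous, so the limit condition has to come from the strictness of domination.

*Proof of Theorem 4.1(2).* We use case (2) of Proposition 2.4. We keep $G_2$ and $G_3$, remove $f_5$, and modify the other two sub-arenas.

In $G_1$, Player 1 gets the further option to *take over*. From then on he alone picks arbitrary letters $(u_i,r_i,0)$, forever. The payoff in $G_1$ is $(\langle\alpha\rangle,-\langle\alpha\rangle,2+\eta,2)$. Here $\eta=\mu^i$ if he stops or takes over in round $i$, and $\eta=0$ if he does neither.

In $G_4$, Player 1 picks letters of $\Delta$, which Player 0 answers, or he stops with tail $\top^\omega$. He cannot take over. These plays are lost and have payoff $(\langle\alpha\rangle,-\langle\alpha\rangle,2,2)$.

Every solution of this game is proper. So a strategy is a solution if and only if every lost consistent play is dominated by a won consistent play. Lemma 4.4 still holds, because the new plays of $G_1$ contain neither $\top$ nor $\bot$.

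A won play dominates a play of $G_4$ if and only if it lies in $G_1$, has the same word $\alpha$, and has $\eta>0$. Hence the stopped plays of $G_4$ are all dominated in this way exactly when Player 0 follows $T$ in $G_4$. In that case, consider the endless play with word $T[x]$. It is dominated exactly when Player 1 can reproduce $T[x]$ by taking over, that is, when only finitely many of its bits $b_i$ equal 1. If $T$ is correct for $r$, then by (2) this holds for all $x$ if and only if $r\in P$. We conclude with Lemmas 4.2 and 4.4 as before. ∎

## 5 Hardness with Three Objectives

By Theorem 3.1, $\Sigma^1_3$-hardness requires at least three objectives. This section shows that three are enough. It also shows that Theorem 3.4 does not extend to two discounted sums.

**Theorem 5.1.** *Let $\lambda\in(0,1)$ be rational.*

1. *If $\lambda$ is not a unit fraction, every $\Pi^1_2$ set is effectively represented by an SP game in which $\Omega_0$ is a safety objective, and Player 1 has two discounted sums and one LimSup objective with weights in $\{0,1,2\}$.*
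2. *For every $\lambda$, every $\Pi^1_1$ set is effectively represented by an SP game in which $\Omega_0$ is a co-Büchi objective, and Player 1 has two discounted sums and one Büchi objective.*

All payoffs will have the form $(a,-a,c)$. We use two features of a rational base. Finite expansions are unique, which lets us enforce local constraints on the strategy. If the base is not an integer, infinite expansions are far from unique, and the choice among them will express the quantifier $\exists y$ of (1).

### 5.1 Rows and Sheets

Choose $d$ so that $\mu=p/q\le1/10$, with $p$ and $q$ coprime. Note that $p\ge2$ exactly when $\lambda$ is not a unit fraction.

A *node* is a non-empty word over $\{0,\dots,q-1\}$, and its *level* is its length. The children of a node $u$ are $u0,\dots,u(q-1)$. A *branch* is an infinite word over the same digits. The *value* of a node or branch $u$ is $\langle u\rangle$. A branch $\alpha$ satisfies

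$$0\le\langle\alpha\rangle-\langle\alpha_1\dots\alpha_n\rangle\le\frac{q\mu^{n+1}}{1-\mu}\le2p\mu^n.\tag{3}$$

We partition the nodes of level $n$ into lists $R_j$, called *rows*, indexed by $j\in\{0,\dots,p-1\}^{n-1}$. The row of level 1 is $0,1,\dots,q-1$. If $R_j=c_0,c_1,\dots$ and $e<p$, then $R_{je}$ lists, in order, the children of $c_e,c_{e+p},c_{e+2p},\dots$. Since $p\mu^n=q\mu^{n+1}$, induction shows that

$$\text{node number $i$ of $R_j$ has value }\langle j\rangle+i\mu^n.\tag{4}$$

By induction also, a node is among the first $p$ nodes of its row if and only if all its digits are below $p$. It is among the last $p$ if and only if all its digits are at least $q-p$. So the first nodes of rows form the regular set $\{0,\dots,p-1\}^*0$, and the last nodes form the regular set $\{q-p,\dots,q-1\}^*(q-1)$.

The *sheet* of an infinite word $j$ consists of the rows indexed by the prefixes of $j$. Every branch lies in exactly one sheet.

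**Lemma 5.2.** *Distinct nodes with non-zero last digits have distinct values. Moreover, in a sheet indexed by a word of $\{0,1\}^\omega$, every $a\in[1/9,9/10]$ is the value of a branch.*

*Proof.* Suppose that two such nodes $u\neq v$ have the same value. Pad them with zeros, and let $n$ be the last position where they differ. Multiplying $\sum_{i\le n}(u_i-v_i)\mu^i=0$ by $q^n$ shows that $q$ divides $(u_n-v_n)p^n$. This is impossible because $0<|u_n-v_n|<q$.

Each row of the given sheet starts at a value at most $\mu/(1-\mu)\le1/9$, and ends at a value at least $(q-p)\mu\ge9/10$. By (4), its row of level $n$ has a node whose value is within $\mu^n$ of $a$. All prefixes of these nodes lie in the sheet. A subsequence of them therefore converges to a branch of the sheet with value $a$. ∎

### 5.2 Enforcing Rules

Consider a labelling of the nodes by a finite set of labels, some of which are *marked*. The *trace* of a row lists, for each of its nodes, the label of its parent, its last digit and its own label. At level 1, the parent's label is a dummy symbol. A *rule* is a deterministic finite automaton that reads traces. A labelling *obeys* the rule if the trace of every row is accepted.

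**Sub-Arena $H$.** Fix a rule. Give its states $s$ distinct codes $\tau(s)$, which are digit words of a common length with non-zero last digit.

In round $n$, Player 1 picks a digit, which leads to a node $u$ of level $n$. Player 0 picks a label for $u$ and two states $s_u,s'_u$. The arena checks that the rule goes from $s_u$ to $s'_u$ on the trace letter of $u$. It also checks that $s_u$ is initial if $u$ is first in its row, and that $s'_u$ is accepting if $u$ is last. There are four kinds of plays, each with a number $a$.

- If a check fails, the play ends in an *error*, with $a=\langle u\rangle$.
- Player 1 may stop at $u$ with an *offer*, with $a=\langle u\,\tau(s_u)\rangle$.
- If $u$ has a successor $u^+$ in its row, he may stop with a *request*, with $a=\langle u^+\tau(s'_u)\rangle$.
- Otherwise the play is *endless*, and $a$ is the value of its branch.

The number $a$ is a discounted sum in a finite arena. For a request, (4) gives $a=\langle u\,\tau(s'_u)\rangle+\mu^n$, so it suffices to add $1/\mu$ to the weight of round $n+1$.

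**Objectives.** The payoff is $(a,-a,c)$. The value $c$ and the status of each play are as follows.

| Play | Theorem 5.1(1) | Theorem 5.1(2) |
|---|---|---|
| error | $c=2$, lost | $c=1$, lost |
| offer | $c=2$, won | $c=1$, won |
| request | $c=1$, lost | $c=0$, lost |
| endless, infinitely many marks | $c=1$, won | $c=0$, lost |
| endless, finitely many marks | $c=0$, won | $c=0$, won |

In the first column $c$ is a LimSup objective, and in the second it is a Büchi objective. One play dominates another if and only if it has the same $a$ and a larger $c$. Chains of payoffs are thus finite, and every solution is proper.

Part (1) will add a sub-arena whose plays all have $c=0$. Such plays dominate nothing, so the next lemma holds in both games.

**Lemma 5.3.** *A solution allows no error, and the labelling that it defines obeys the rule. Conversely, a labelling that obeys the rule computes a strategy that defines this labelling, allows no error, and has every consistent request dominated by a consistent offer.*

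*Proof.* An error is lost and cannot be dominated, so a solution allows none. A request can then be dominated only by an offer with the same $a$. By Lemma 5.2, the request at $u$ matches the offer at $v$ if and only if $v=u^+$ and $s_v=s'_u$. The states chosen along each row therefore form an accepting run.

For the converse, Player 0 plays the given labels and the states of the accepting runs. ∎

### 5.3 Pebble Machines

We next show that a rule can run a program along the sheets, and can mark the branches whose values lie in a chosen interval.

*Block number $i$* of a row $c_0,c_1,\dots$ is $\{c_{pi},\dots,c_{pi+p-1}\}$, provided that all these nodes exist. Its *position* is the value of $c_{pi}$. A *pebble machine* has finitely many states and colours. A *configuration* on a row consists of a state and, for each colour, a set of blocks that carry a pebble of this colour.

Give every row an arbitrary bit. The machine then determines a configuration on every row. At level 1 it is in its initial state, with no pebbles. It passes from $R_j=c_0,c_1,\dots$ to $R_{je}$ in two phases.

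First, each pebble on block number $i$ *descends* to the block that contains the child $c_{pi+e}0$, which is node number $qi$ of $R_{je}$. Since $q\ge10p$, this block exists, descent is injective and preserves order, and no pebble lands on block number 1. A descent from level $n$ changes a position by at most $p\mu^n$. Hence

$$\text{after level $n$, a pebble moves by at most $2p\mu^n$ in total.}\tag{5}$$

Second, the machine reads its state, the number $e$, the bit of the new row and the set of colours in use. It changes its state and performs a bounded number of the following operations:

- add a pebble of a given colour on block number 1, or on every block;
- remove or recolour the leftmost pebble of a colour;
- erase a colour, or make it a copy of another colour;
- mark all nodes of the current row from the first to the last block carrying a given colour.

Marks are not passed on to later rows.

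**Lemma 5.4.** *From a pebble machine one can compute a rule such that the labellings obeying it are exactly the encodings of these families of configurations and marks, one for each choice of the bits.*

*Proof.* The label of a node records the state, the bit of its row, its number modulo $p$, the colours on its block, and whether it is marked. The parents of the nodes of $R_{je}$ include exactly one node of each block of $R_j$. The trace of $R_{je}$ therefore shows $e$ and the whole previous configuration.

A block receives a pebble by descent if and only if it contains a node with last digit 0 whose parent records this pebble. This condition, the numbering modulo $p$ and all the listed operations are MSO-definable on the trace. The traces with correct labels thus form an effectively regular language. The claim follows by induction on the level. ∎

**Programs.** The number of pebbles of a colour is a counter that can be incremented, decremented and tested for zero. So a pebble machine can run any program. It can also record the current level, by copying a colour that receives one pebble at every step. We add three instructions.

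The instruction $\mathsf{guess}$ returns the bit of the current row.

The instruction $\mathsf{split}$, available when $p\ge2$, returns the number $e$ of the current step if $e\in\{0,1\}$. If $e>1$, or if $e\ne0$ at a step that is not a $\mathsf{split}$, the machine becomes idle forever. Each sequence of answers to $\mathsf{split}$ thus gives an execution along a sheet indexed by a word of $\{0,1\}^\omega$. All other sheets contain finitely many marks. By recording the levels and answers of its $\mathsf{split}$ instructions, the program knows the value $\langle j\rangle$ of the index of its current row.

The third instruction is $\mathsf{flash}(w)$, for a non-empty word $w\in\{0,1\}^k$. Put

$$a_z=\tfrac12+\langle z\rangle\quad(z\in2^\omega),\qquad I_w=\bigl[\tfrac12+\langle w\rangle,\ \tfrac12+\langle w\rangle+\tfrac19\mu^k\bigr]\subseteq\bigl[\tfrac12,\tfrac23\bigr].$$

The map $z\mapsto a_z$ is injective. If $w$ is a prefix of $z$, then $a_z\in I_w$. If they first differ at position $i\le k$, then $a_z$ is at distance at least $\frac79\mu^i>\frac12\mu^k$ from $I_w$.

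**Lemma 5.5.** *There is a terminating subroutine $\mathsf{flash}(w)$ that marks nodes in a single row, with the following effect on each branch through this row. If its value is in $I_w$, its node in the row is marked. If its value is at distance more than $\frac12\mu^{|w|}$ from $I_w$, its node is not marked. In particular, a branch of value $a_z$ gets a mark if and only if $w$ is a prefix of $z$.*

*Proof.* Write $I_w=[a,b]$. The machine waits until it reaches a level $n$ at which $\delta=p\mu^n$ satisfies $8\delta\le\frac12\mu^{|w|}$. It puts a pebble of a spare colour on every block and records $n$. By (4), pebble number $i$ has position $\langle j\rangle+i\delta$.

The machine computes the largest $i$ whose position is at most $a-4\delta$, and the smallest $i'$ whose position is at least $b+2\delta$. These pebbles exist, because the row spans $[1/9,9/10]$ and $\delta\le1/160$. It removes the first $i$ pebbles and gives the next $i'-i+1$ a second spare colour. It then marks the nodes from the first to the last block of this colour, and erases both colours.

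By (5), the marked nodes are the nodes of the current row with values in some interval $[a',b']$, where

$$a-7\delta\le a'\le a-2\delta\qquad\text{and}\qquad b\le b'\le b+6\delta .$$

By (3), a branch of value $v$ crosses this row at a node whose value is in $[v-2\delta,v]$. This node is marked if $v\in[a,b]$. If it is marked, then $v\in[a-7\delta,b+8\delta]$. ∎

### 5.4 Correctness of the Reductions

We write $r\oplus x$ for the interleaving $r_1x_1r_2x_2\dots$ of two finite or infinite words of the same length.

*Proof of Theorem 5.1(1).* Let $M$ satisfy (1). We use the following program, which starts with one $\mathsf{split}$.

- If the answer is 0, it does the following for $k=1,2,\dots$. It obtains $r_k$ by $\mathsf{guess}$. It then calls $\mathsf{flash}(r'\oplus x)$ for all $r',x\in\{0,1\}^k$ with $r'\ne r_1\dots r_k$.
- If the answer is 1, it does the following for $k=1,2,\dots$. It obtains $y_k$ by $\mathsf{split}$. It then calls $\mathsf{flash}(r'\oplus x)$ for all $r',x\in\{0,1\}^k$ such that $M$ beeps at step $k$ on the oracle prefixes $r'$, $x$ and $y_1\dots y_k$.

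The game consists of the sub-arena $H$ for the rule of this program, and of a second sub-arena $H'$. In $H'$, Player 1 alone picks $z\in2^\omega$. This play is lost and has payoff $(a_z,-a_z,0)$. The objective $\Omega_0$ is to avoid $H'$, errors and requests, so it is a safety objective.

Take a labelling that obeys the rule. The first case of the program has a single execution, so the labelling determines one sequence $r$ of guesses, and computes it. Conversely, every $r$ computes such a labelling: give the bit $r_k$ to the row of the $k$-th guess, and 0 to all other rows.

Let $z=r'\oplus x$. By Lemma 5.2, the sheet of every execution contains a branch of value $a_z$. By Lemma 5.5, some branch of value $a_z$ has infinitely many marks if and only if

$$r'\ne r\quad\text{or}\quad\exists y:\ M^{r',x,y}\text{ beeps infinitely often}.\tag{6}$$

Suppose that $r\in P$, and take the strategy given by Lemma 5.3. Condition (6) holds for all $z$, so every play of $H'$ is dominated by an endless consistent play of $H$. The requests are dominated and there is no error. The strategy is therefore a solution.

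Conversely, take a solution. By Lemma 5.3, its labelling obeys the rule, and so it determines some $r$. Each play of $H'$ is dominated by an offer, a request, or an endless play with infinitely many marks. There are only countably many offers and requests. So (6) holds for all but countably many $z$. Taking $r'=r$, we see that at most countably many $x$ violate the condition in (1). By the last claim of Proposition 2.4, $r\in P$. ∎

*Proof of Theorem 5.1(2).* Let $M$ satisfy (2). For $k=1,2,\dots$, the program obtains $r_k$ by $\mathsf{guess}$. It then calls $\mathsf{flash}(x)$ for all $x\in\{0,1\}^k$ such that $M$ beeps at step $k$ on the oracle prefixes $r_1\dots r_k$ and $x$. It never uses $\mathsf{split}$, so $p=1$ is allowed. The game consists of $H$ alone, and its objective $\Omega_0$ is a co-Büchi objective.

Take a labelling that obeys the rule, with guesses $r$. If a branch has infinitely many marks, then by Lemma 5.5 its value is arbitrarily close to the compact set $\{a_x\mid x\in2^\omega\}$. Its value is thus some $a_x$, and $M^{r,x}$ beeps infinitely often. Conversely, by Lemmas 5.2 and 5.5, each such $x$ gives a branch of value $a_x$ with infinitely many marks.

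If $r\in P$, no endless play is lost, and Lemma 5.3 gives a solution. If $r\notin P$, the lost endless plays take uncountably many values $a$. The countably many offers cannot dominate all of them. Hence every solution determines some $r\in P$. ∎

## 6 Consequences

This section applies the representation theorems to set theory and to games with $\omega$-automatic preferences.

### 6.1 Independence from ZFC

We use the following classical facts [15, Chapters 13, 14 and 25].

- The set of reals in the constructible universe $L$ is $\Sigma^1_2$.
- In $L$ every real is constructible, while a Cohen real over $L$ is not constructible.
- The property "$r=0^\sharp$" is $\Pi^1_2$. The existence of $0^\sharp$ is a large-cardinal hypothesis.
- By Shoenfield's theorem, a $\Sigma^1_2$ sentence has the same truth value in a model of ZFC, in its constructible universe and in its forcing extensions.

**Theorem 6.1.** *Let $\lambda=2/3$.*

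1. *One can construct an SP game with $t=3$ that has a solution if and only if there is a non-constructible real. If ZFC is consistent, it neither proves nor refutes that this game has a solution. The game has no solution in $L$, and has one in every extension of $L$ by a Cohen real.*
2. *One can construct an SP game with $t=3$ that has a solution if and only if $0^\sharp$ exists.*

*In contrast, for every $\lambda$, neither forcing nor passing to $L$ changes the answer for a game with $t\le2$, for a game in which Player 1 has only discounted sums, or for an instance of the problem of Proposition 3.3.*

*Proof.* Apply Theorem 5.1(1) to the $\Pi^1_2$ definitions "$r\notin L$" and "$r=0^\sharp$". The game is computed from the defining formula alone, and the proof of Theorem 5.1 is carried out in ZFC. So each equivalence holds, for the same finite game, in every model of ZFC. For the last statement, Theorem 3.1 and Proposition 3.3 give $\Sigma^1_2$ sentences that are provably equivalent to the existence of a solution. Shoenfield's theorem applies to them. ∎

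By Theorem 4.1, items 1 and 2 also hold for every rational $\lambda$, with four discounted sums and one Büchi objective.

### 6.2 Rational Synthesis with $\omega$-Automatic Preferences

In the multiplayer games of [6], each player $i$ has a preference relation $\ltimes_i$ on plays. It is recognised by a deterministic parity automaton that reads two plays synchronously. A deviation that changes the outcome from $\rho$ to $\rho'$ is profitable for $i$ if $\rho\ltimes_i\rho'$. Given a lasso $\pi$, non-cooperative rational synthesis asks for a $\sigma_0$ such that the outcome $\rho$ of every $\sigma_0$-fixed Nash equilibrium satisfies $\pi\ltimes_0\rho$.

**Theorem 6.2.** *Non-cooperative rational synthesis with $\omega$-automatic preferences is $\Sigma^1_3$-complete. Hardness holds for two players whose preferences are strict partial orders recognised by deterministic Büchi automata.*

*Proof.* The problem asks whether there is $\sigma_0$ such that every profile extending it has a good outcome or admits a profitable deviation. This is a $\Sigma^1_3$ statement.

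For hardness, take the arena of Section 4.2, and put $\rho\ltimes_1\rho'$ if $\rho'$ dominates $\rho$. All sub-arenas produce their letters at the same positions. By Lemma 4.3, an automaton for $\ltimes_1$ only has to compare letters and check one Büchi condition. Put $\rho\ltimes_0\rho'$ if $\rho$ is lost and $\rho'$ is won, and let $\pi$ be a lost lasso. The outcomes of the $\sigma_0$-fixed Nash equilibria are then exactly the Pareto-optimal plays. The two problems therefore have the same solutions. ∎

## 7 Conclusion

Once discounted sums are combined with an objective decided in the limit, the SPS problem is $\Sigma^1_3$-complete, and the answer for a single finite game can depend on the model of set theory. Three objectives for Player 1 are necessary for this, and they are sufficient when the discount factor is not a unit fraction. Rational synthesis against Nash equilibria stays in $\Sigma^1_2$ for the same objectives, so the SPS problem does not reduce to it.

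Several cases are not settled here. For unit fractions, we do not know whether three or four objectives give $\Sigma^1_3$-hardness. We also do not determine the exact complexity when Player 1 has only two or three discounted sums. Finally, our reductions rely on unrestricted strategies, and they do not classify the finite-memory version of the problem.
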